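\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{One Error Formula for the Three Asymptotic Regimes of\\ Sequential Ranking and Selection with Finite Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ranking and selection procedure that samples two systems until the estimated standard error of the difference of their sample means falls below $\delta/z$, where $\delta$ is the indifference-zone parameter. Assuming only finite variances and a large enough initial sample, we prove that the probability of incorrect selection is $(1+o(1))\bar\Phi(r(\delta)z)$ as $\delta\to0$, however fast $z$ grows. Here $\bar\Phi$ is the standard normal tail, and the factor $r(\delta)\to1$ does not depend on $z$. The formula covers the central limit and moderate deviation regimes, and gives the large deviation exponent for every small fixed $\delta$. We also find how large the initial sample has to be. These results strengthen a theorem of Dong and Zhu, which gives logarithmic asymptotics for sub-Gaussian samples in a restricted range of $z$.
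\end{abstract}

\section{Introduction}

A ranking and selection (R\&S) procedure uses simulation output to choose the system with the largest mean. Under the indifference-zone formulation, its probability of incorrect selection (PIS) should be at most $\alpha$ when the best system leads by $\delta$. If the variances are unknown, a standard approach is to insert the sample variances into the Gaussian sample size formula and to stop as soon as the formula is met. For non-Gaussian output, this approach is justified by limit theorems.

Dong and Zhu \cite{DZ} distinguish three limits: the central limit theorem regime ($\delta\to0$), the large deviation regime ($\alpha\to0$), and a moderate deviation regime in which $\delta\to0$ and
\begin{equation}\label{eq:DZ}
\log(1/\alpha)=L\delta^{2-1/\beta}
\end{equation}
for fixed $L>0$ and $\beta$. Their main result \cite[Theorem 5]{DZ} concerns the sequential procedure for two systems with initial sample size $1/\delta$. It states that $\log PIS/\log\alpha\to1$ if the samples are sub-Gaussian and $1/3<\beta<1/2$.

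In this paper we improve that theorem in three respects. First, we assume only finite variances. Second, we determine the PIS itself up to a factor $1+o(1)$. Third, we allow an arbitrary relation between $\alpha$ and $\delta$. For example, if the procedure uses the normal quantile $z_\alpha$ and $\lceil z_\alpha^2\log(1/\delta)\rceil$ initial samples, then for every $\alpha_0<1/2$,
\begin{equation}\label{eq:headline}
\lim_{\delta\to0}\ \sup_{0<\alpha\le\alpha_0}\left|\frac{PIS}{\bar\Phi(r(\delta)z_\alpha)}-1\right|=0 .
\end{equation}
We also identify the effect of stopping early. With initial sample size $1/\delta$, the restriction $\beta>1/3$ turns out to be sharp: for $\beta<1/3$, the ratio $\log PIS/\log\alpha$ tends to zero for every nondegenerate sample distribution with finite variance, including the Gaussian.

The stopping rule goes back to Anscombe \cite{Ans} and Chow and Robbins \cite{CR}, and in R\&S to Robbins, Sobel and Starr \cite{RSS}. Most of its theory keeps $\alpha$ fixed. This includes second-order approximations \cite{Woo}, rates of convergence \cite{Cse}, and extensions to general simulation output \cite{GW,BGY}. Serfling and Wackerly \cite{SW} study fixed-width intervals as $\alpha\to0$. Cho and Kallus \cite{CK} obtain error control for best-arm identification with bounded outcomes in the limit of a long burn-in. In fixed-budget R\&S, Wu and Zhou \cite{WZ} and Li and Wan \cite{LW} show that too little initial exploration can destroy the exponential decay of the PIS. Our Theorem \ref{th:early} describes a related effect for fixed-precision stopping.

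That self-normalization removes the need for exponential moments is due to Shao \cite{Shao97,Shao99}. For a deterministic sample size $n$, Jing, Shao and Wang \cite{JSW} bound the relative error of the normal approximation. Under a third moment, their bound vanishes for thresholds $o(n^{1/6})$. Liu, Shao, Shi and Xu \cite{LSSX} prove the corresponding bound for maxima of partial sums, and Jing, Shao and Zhou \cite{JSZ} give a saddlepoint approximation for Student's statistic without moment conditions. We take from this literature the change of measure with a negative quadratic term, and the truncated moment $\eta$ below. For boundary crossings and stopped sums, exact large deviations are known under exponential moment and regularity conditions \cite{CL,Chi}. Combining a change of measure with renewal theory, as we do, is classical \cite{Sie}. What we add is a local limit estimate at the curved stopping boundary that is uniform in $z$ and needs neither higher moments nor a density or non-lattice condition. We know of no earlier result of the form \eqref{eq:headline} for this stopping rule.

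\section{The Sequential Procedure and Its Error Probability}\label{sec:main}

We use the two-system model of \cite{DZ}. Let $X_1$ and $X_2^0$ be independent, with common mean $\mu_1$ and variances $\sigma_1^2$ and $\sigma_2^2$. System 1 produces i.i.d.\ copies of $X_1$, and system 2 produces i.i.d.\ copies of $X_2^\delta=X_2^0-\delta$. Write $\bar X_1(n),\bar X_2^\delta(n)$ for the sample means and $S_1^2(n),S_2^2(n)$ for the unbiased sample variances. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$0<\sigma^2:=\sigma_1^2+\sigma_2^2<\infty$.
\end{assumption}

Given a threshold $z>0$ and an initial sample size $m\ge2$, the procedure stops at
$$N:=\inf\left\{n\ge m:\ z^2\,\frac{S_1^2(n)+S_2^2(n)}{n}<\delta^2\right\}$$
and selects the larger sample mean. Theorem 5 of \cite{DZ} has $z^2=2\log(1/\alpha)$ and $m=\lceil1/\delta\rceil$. Let $n^*:=z^2\sigma^2/\delta^2$ be the sample size one would use with known variances, and put
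$$PIS:=P\big(\bar X_1(N)<\bar X_2^\delta(N)\big),\qquad
PIS_0:=P\big(\bar X_1(N)<\bar X_2^\delta(N),\ N\le n^*/4\big).$$
Thus $PIS_0$ is the part of the error caused by stopping early. We call a sequence of triples $(\delta,z,m)$ \emph{admissible} if
$$\delta\to0,\qquad \liminf z>0,\qquad m\to\infty,\qquad m\le n^*/4 .$$
There is no upper bound on $z$.

Let $Y=(Y_1,Y_2):=(\mu_1-X_1,\,X_2^0-\mu_1)$, $\one:=(1,1)$, $D:=\one\cdot Y=X_2^0-X_1$ and $\Sigma:=\mathrm{diag}(\sigma_1^2,\sigma_2^2)$. With $Y(j)$ denoting the $j$-th copy of $Y$, set
$$T_n:=\sum_{j\le n}Y(j),\qquad V_n:=\sum_{j\le n}|Y(j)|^2,\qquad W_n:=V_n-|T_n|^2/n .$$
Then $W_n=(n-1)(S_1^2(n)+S_2^2(n))$, and $W_n$ is nondecreasing in $n$. The stopping condition reads $W_n<n(n-1)/n^*$, and the error event is $\{\one\cdot T_N>N\delta\}$.

For given $z$ and $m$, the procedure is unchanged when $(Y,\delta)$ is replaced by $(Y/\sigma,\delta/\sigma)$. We therefore take $\sigma=1$ in the rest of this section and in the appendix. For general $\sigma$, the factor $r(\delta)$ is defined after this rescaling. Positive constants $c,C$ may depend on the law of $Y$ but not on $(\delta,z,m)$, and all estimates are meant for sufficiently small $\delta$.

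\subsection{The Correction Factor}

Define
$$\eta=\eta(\delta):=E\big[|Y|^2\min(1,\delta|Y|)\big].$$
Then $\eta\to0$ by dominated convergence, and $\delta=O(\eta)$. For $a\in\mathbb R^2$ and $b>0$, let $P_{a,b}$ be the measure under which the $Y(j)$ are i.i.d.\ with density
$$\exp\big(\delta a\cdot y-\delta^2b|y|^2-\delta^2\Lambda(a,b)\big)$$
with respect to the law of $Y$. The normalizing constant $\Lambda(a,b)$ is finite because $b>0$. Write
$$\nu:=E_{a,b}Y,\qquad v:=E_{a,b}|Y-\nu|^2,\qquad K:=\delta a\cdot\nu-\delta^2bE_{a,b}|Y|^2-\delta^2\Lambda(a,b)$$
for the mean, the total variance and the relative entropy of the tilted law.

\begin{lemma}\label{lm:mom}
Uniformly for $(a,b)$ in compact subsets of $\mathbb R^2\times(0,\infty)$,
$$\Lambda=\tfrac12a^\top\Sigma a-b+O(\eta),\qquad \nu/\delta=\Sigma a+O(\eta),\qquad E_{a,b}YY^\top=\Sigma+O(\eta),$$
$$v=1+O(\eta),\qquad K/\delta^2=\tfrac12a^\top\Sigma a+O(\eta),\qquad E_{a,b}|\delta Y|^j=O(\delta^2\eta)\quad(j=3,4).$$
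\end{lemma}

We choose $(a,b)$ to solve
\begin{equation}\label{eq:saddle}
\one\cdot\nu=\delta,\qquad a_1-a_2=2\delta b(\nu_1-\nu_2),\qquad K=\delta^2bv .
\end{equation}
The motivation is as follows. If the data look like a sample from the tilted law, the procedure stops near $vn^*$, and the probability of such data is roughly $\exp(-vn^*K)$. Equations \eqref{eq:saddle} are the Lagrange conditions for minimizing $vK$ subject to $\one\cdot\nu=\delta$.

\begin{lemma}\label{lm:saddle}
For small $\delta$, \eqref{eq:saddle} has a solution in $\mathcal K:=[0,2]^2\times[1/8,1]$. Every such solution satisfies $(a,b)=(\one,\frac12)+O(\eta)$ and
\begin{equation}\label{eq:r}
2bv^2=1+\frac2{\delta^2}\sum_{i=1}^2E\chi(\delta Y_i)+O(\eta^2)=1+O(\eta),\qquad \chi(x):=1+x-e^{x-x^2/2}.
\end{equation}
\end{lemma}

Both lemmas are proved in the appendix. For each small $\delta$ we fix a solution $(a^*,b^*)$ and write $P^*$ for the corresponding measure. From now on $\nu$ and $v$ refer to this solution, and
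$$r=r(\delta):=v\sqrt{2b^*}.$$
Corollary \ref{cor:all}(ii) will show that, for small $\delta$, the value of $r$ does not depend on the solution chosen.

\subsection{Exact Asymptotics}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, along every admissible sequence,
$$PIS=(1+o(1))\,\bar\Phi\big(r(\delta)z\big)+PIS_0 .$$
\end{theorem}

In \S\ref{sec:early} we show that $PIS_0$ is negligible once $m$ exceeds an explicit multiple of $z^2$.

\begin{remark}
The argument given for \cite[Theorem 5]{DZ} uses independence of the sample mean and the sample variance, which is a property of Gaussian samples. We do not use it. The dependence between the two affects $r(\delta)$ at first order; see \S\ref{sec:pre}.
\end{remark}

\subsubsection{Proof of Theorem \ref{th:main}}

Put $\epsilon=10^{-3}$ and define
$$\tau:=\inf\{n>n^*/4:\ W_n<n(n-1)/n^*\},\qquad G:=\{|\tau/n^*-1|\le\epsilon,\ |T_\tau|\le\epsilon\tau\}.$$
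On $\{N>n^*/4\}$ we have $N=\tau$. The next two lemmas, proved in the appendix, give rough bounds that let us restrict attention to $G$.

\begin{lemma}\label{lm:low}
For all $j\ge2$, both $P(j\le N\le n^*/4)$ and $P^*(j\le N\le n^*/4)$ are at most $Ce^{-cj}$.
\end{lemma}

\begin{lemma}\label{lm:loc}
For all $z\ge1$, $P(\one\cdot T_\tau>\tau\delta,\ G^c)\le Ce^{-(1/2+c)z^2}$.
\end{lemma}

By passing to subsequences, we may assume that $z\to z_\infty\in(0,\infty]$. Suppose first that $z_\infty<\infty$. Since $W_n/n\to1$ almost surely, $\tau/n^*\to1$ almost surely. Hence $\delta\sqrt\tau\to z_\infty$, and $\one\cdot T_\tau/\sqrt\tau\Rightarrow N(0,1)$ by Anscombe's central limit theorem for random indices \cite{Ans}. Lemma \ref{lm:low} with $j=m$ gives $P(N\le n^*/4)\to0$. Thus $PIS-PIS_0\to\bar\Phi(z_\infty)$, as required. In the rest of the proof, $z\to\infty$.

\paragraph{Step 1: Change of measure.}
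By the second equation in \eqref{eq:saddle}, $\delta a^*-2\delta^2b^*\nu=\lambda\one$ for a scalar $\lambda=\delta(1+O(\eta))$. Let $t_n:=\delta^2n$, and define
$$\xi_n:=\lambda(\one\cdot T_n-n\delta),\qquad u_n:=\delta^2\sum_{j\le n}\big(2v-|Y(j)-\nu|^2\big),\qquad y_n:=u_n-v^2z^2,$$
$$\zeta_n=(\zeta_n',\zeta_n''):=\big(\delta^2(T_n-n\nu),\ u_n-vt_n\big)\in\mathbb R^3 .$$
Under $P^*$, the random walks $\xi_n$ and $\zeta_n$ have mean zero. The logarithm of $dP^*/dP$ for one observation differs from $\xi_1+b^*u_1$ by a constant. Their $P^*$-means are $K$ and $\delta^2b^*v$, which agree by \eqref{eq:saddle}, so the constant is zero.

Let $G':=G\cap\{N>n^*/4\}$. Since $b^*v^2=r^2/2$, Wald's likelihood ratio identity and Lemma \ref{lm:loc} give
\begin{equation}\label{eq:wald}
PIS-PIS_0=e^{-r^2z^2/2}E^*\big[e^{-\xi_\tau-b^*y_\tau};\ \xi_\tau>0,\ G'\big]+O\big(e^{-(1/2+c)z^2}\big).
\end{equation}
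As $r\to1$, we have $\bar\Phi(rz)\sim e^{-r^2z^2/2}/(\sqrt{2\pi}z)$, and the last term of \eqref{eq:wald} is $o(\bar\Phi(rz))$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
zE^*\big[f(\xi_\tau)e^{-b^*y_\tau};G'\big]\to\frac1{\sqrt{2\pi}}\int f(x)\,dx
\end{equation}
for every $f\in C^1$ with $|f(x)|+|f'(x)|\le C_f/(1+x^2)$. Indeed, the function equal to $e^{-x}$ for $x>0$ and to $0$ otherwise lies between two such functions whose integrals are arbitrarily close to $1$.

We record some consequences of Lemma \ref{lm:mom}. We have $|\xi_1|\le C\delta(1+|Y(1)|)$ and $|u_1|+|\zeta_1|\le C\delta^2(1+|Y(1)|)^2$. Hence, uniformly for $(a,b)\in\mathcal K$,
\begin{equation}\label{eq:inc}
\begin{gathered}
E_{a,b}\xi_1=c_1\delta^2,\qquad E_{a,b}u_1=c_2\delta^2,\qquad E_{a,b}\xi_1^2=\delta^2(1+O(\eta)),\\
E_{a,b}\big[|\xi_1|^3+\xi_1^4+|\xi_1u_1|+u_1^2+|\zeta_1|^2\big]=O(\delta^2\eta),
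\end{gathered}
\end{equation}
where $c_1=O(1)$ and $c_2=1+O(\eta)$. Under $P^*$, $c_1=0$ and $c_2=v$.

For $q=(q',q'')\in\mathbb R^2\times\mathbb R$ with $|q|\le1/4$, tilting $P^*$ by $e^{q\cdot\zeta_1}$ produces $P_{a,b}$ with $a=a^*+\delta q'+2\delta q''\nu$ and $b=b^*+q''$. This point lies in $\mathcal K$. The Hessian of $\log E^*e^{q\cdot\zeta_1}$ is the covariance matrix of $\zeta_1$ under that measure, so \eqref{eq:inc} gives
\begin{equation}\label{eq:mgf}
\log E^*e^{q\cdot\zeta_1}\le C\delta^2\eta|q|^2\qquad(|q|\le1/4).
\end{equation}
In particular $E^*e^{-u_1/4}\le e^{-\delta^2/8}$, and therefore
\begin{equation}\label{eq:chern}
P^*(u_j\le x)\le e^{x/4-t_j/8}\qquad(j\ge0,\ x\in\mathbb R).
\end{equation}

\paragraph{Step 2: A renewal estimate.}
Fix a $C^2$ function $w:\mathbb R\to[0,1]$ with compact support in $(0,\infty)$ and $w=1$ on $[1/12,4]$. Define finite measures on $\mathbb R^2$ by
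$$\Gamma_{a,b}(B):=z\delta^2\sum_nw(n/n^*)\,P_{a,b}\big((\xi_n,y_n)\in B\big).$$
For $F:\mathbb R^2\to\mathbb R$, put $\|F\|:=\sum_{j\in\mathbb Z^2}\sup_{j+[0,1]^2}|F|$.

\begin{lemma}\label{lm:green}
(i) $\Gamma_{a,b}(B)\le C$ for all $(a,b)\in\mathcal K$ and all unit squares $B$.

(ii) If $F$ is continuous and $\|F\|<\infty$, then $\int F\,d\Gamma_{a^*,b^*}\to(2\pi)^{-1/2}\iint F(x,y)\,dx\,dy$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:green}]
As in Stone's local limit theorem \cite{Sto}, we use test functions with compactly supported Fourier transforms. Fix $M$, and let $\phi(s,\omega):=E_{a,b}e^{is\xi_1+i\omega u_1}$ for $|s|,|\omega|\le M$. We have
$$e^{is\xi+i\omega u}=1+is\xi+i\omega u-\tfrac12s^2\xi^2+O\big(|s\xi|^3+|s\omega\xi u|+\omega^2u^2\big).$$
With $\omega':=c_1s+c_2\omega$, it follows from \eqref{eq:inc} that
\begin{equation}\label{eq:phi}
\phi=1+\delta^2\big[i\omega'-s^2/2+O_M(\eta(s^2+\omega^2))\big].
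\end{equation}
Since $\omega^2\le C_M(|\omega'|+s^2)$, this gives $|1-\phi|\ge\delta^2(|\omega'|+s^2)/4$ for small $\delta$.

Let $Q:=\sum_nw(n/n^*)\phi^n$. Then $|Q|\le Cn^*$. Also, $(1-\phi)^2Q$ is a polynomial in $\phi$ whose coefficients are the second differences of $w(n/n^*)$. As $|\phi|\le1$, its modulus is at most $C/n^*$. The Fourier transform of $\Gamma_{a,b}$ is $\hat\Gamma=z\delta^2e^{-i\omega v^2z^2}Q$, so
\begin{equation}\label{eq:dom}
|\hat\Gamma(s,\omega)|\le\frac{Cz^3}{(1+z^2|\omega'|+z^2s^2)^2}\qquad(|s|,|\omega|\le M).
\end{equation}
The integral of the right-hand side over $\mathbb R^2$ is bounded uniformly in $z$. The indicator of a unit square is dominated by a translate of a fixed multiple of the product Fej\'er kernel, whose Fourier transform is bounded and has compact support. Parseval's identity now proves (i).

For (ii), suppose first that $\hat F$ has compact support. By \eqref{eq:phi}, under $P^*$ we have $\phi(s/z,\omega/z^2)=1+(i\omega-s^2/2+o(1))/n^*$ for fixed $(s,\omega)$. Hence
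$$z^{-3}\hat\Gamma(s/z,\omega/z^2)\to e^{-i\omega}\int w(t)e^{t(i\omega-s^2/2)}\,dt .$$
The limit is the Fourier transform of the continuous function
$$(x,y)\mapsto w(1+y)\,(2\pi(1+y))^{-1/2}e^{-x^2/(2(1+y))},$$
which equals $(2\pi)^{-1/2}$ at the origin. Apply Parseval's identity to $\int F\,d\Gamma_{a^*,b^*}$ and substitute $(s/z,\omega/z^2)$ for $(s,\omega)$. Since $\hat F(s/z,\omega/z^2)\to\iint F$, dominated convergence, justified by \eqref{eq:dom}, and Fourier inversion give (ii) for such $F$.

For general $F$, translation is continuous in $\|\cdot\|$ and multiplies this norm by at most $4$. So the convolutions of $F$ with product Fej\'er kernels of growing bandwidth converge to $F$ in $\|\cdot\|$. By (i), $|\int F\,d\Gamma_{a,b}|\le C\|F\|$, and (ii) follows by approximation.
\end{proof}

\paragraph{Step 3: The curvature of the boundary.}
We next show that, even on events of probability of order $1/z$, the procedure stops when $y_n$ is close to $0$. Let $h_n:=\delta^2(n(n-1)/n^*-W_n)$, so that the stopping condition is $h_n>0$. Since $\delta^2W_n=2vt_n-u_n-|\zeta_n'|^2/t_n$,
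\begin{equation}\label{eq:h}
h_n=y_n+\frac{(t_n-vz^2)^2}{z^2}+\frac{|\zeta_n'|^2}{t_n}-\frac{\delta^2n}{n^*}.
\end{equation}

\begin{lemma}\label{lm:stop}
We have $zE^*[(1+\xi_\tau^2)^{-1};\,G,\,|y_\tau|\le1]\le C$. Moreover, for every $\gamma>0$,
$$zE^*\big[(1+\xi_\tau^2)^{-1}e^{|y_\tau|};\ G,\ |y_\tau|>\gamma\big]\to0 .$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:stop}]
For a unit square $B$, let $G_B:=G\cap\{(\xi_\tau,y_\tau)\in B\}$. By \eqref{eq:inc} and Chebyshev's inequality, there is a constant $R$ such that $P_{a,b}(|\xi_j|+|u_j|\le R)\ge1/2$ for $0\le j\le\delta^{-2}$ and $(a,b)\in\mathcal K$. On $G$, these $j$ satisfy $w((\tau+j)/n^*)=1$. By the strong Markov property, the $R$-neighborhood of $B$ has $\Gamma_{a,b}$-measure at least $zP_{a,b}(G_B)/2$. Lemma \ref{lm:green}(i) therefore gives
$$zP_{a,b}(G_B)\le C\qquad((a,b)\in\mathcal K).$$
Summing over squares proves the first assertion. As $\tau\le2n^*$ on $G$, the same bound, the likelihood ratio identity and \eqref{eq:mgf} also give
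\begin{equation}\label{eq:tilt}
zE^*[e^{q\cdot\zeta_\tau};G_B]\le C\exp(C\eta|q|^2z^2)\qquad(|q|\le1/4).
\end{equation}

On $G$ we have $h_{\tau-1}\le0<h_\tau$. Since $W_n$ is nondecreasing, $h_\tau\le h_\tau-h_{\tau-1}\le4\delta^2$. By \eqref{eq:h},
\begin{equation}\label{eq:y}
|y_\tau|\le(t_\tau-vz^2)^2/z^2+|\zeta_\tau'|^2/t_\tau+6\delta^2 .
\end{equation}
On $G$ we also have $|t_\tau-vz^2|\le2\epsilon z^2$ and $|\zeta_\tau'|\le2\epsilon t_\tau$, so $|y_\tau|\le9\epsilon^2z^2$. Substituting $v(t_\tau-vz^2)=y_\tau-\zeta_\tau''$ into \eqref{eq:y} gives $|y_\tau|\le3(y_\tau^2+|\zeta_\tau|^2)/z^2+6\delta^2$. Since $3|y_\tau|/z^2\le1/2$, we obtain
$$|y_\tau|\le6|\zeta_\tau|^2/z^2+12\delta^2\qquad\mbox{on }G.$$

Let $24\delta^2\le x\le9\epsilon^2z^2$. On $G\cap\{|y_\tau|\ge x\}$, some coordinate of $\zeta_\tau$ has modulus at least $z\sqrt x/6$. Put $\ell:=\min\{\eta^{-1/2},z/(4\sqrt x)\}$, and note that $\ell\ge24$. Apply \eqref{eq:tilt} and Markov's inequality with the six vectors $q$ of length $\ell\sqrt x/z$ along the coordinate axes. Since $\eta\ell\le\sqrt\eta$, this yields
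$$zP^*(G_B,\ |y_\tau|\ge x)\le C\exp(-\ell x/6+C\eta\ell^2x)\le Ce^{-\ell x/12}.$$
For $x>9\epsilon^2z^2$ the left-hand side is zero. Thus $\pi(x):=\sup_BzP^*(G_B,|y_\tau|\ge x)$ is at most $Ce^{-2x}$ for $x\ge\gamma$. It tends to zero for each fixed $x>0$, because then $\ell\to\infty$. The expression in the second assertion is at most $C\sum_{j\ge0}e^{\gamma+j}\pi(\gamma+j)$, which tends to zero by dominated convergence.
\end{proof}

\paragraph{Step 4: Proof of \eqref{eq:goal}.}
Fix $\kappa\in(0,1/2)$ and a continuous probability density $k$ supported in $[\kappa,2\kappa]$. We evaluate the mean of
$$\Xi:=\delta^2\sum_{n\ge1}f(\xi_n)k(y_n)$$
on $G'$ in two ways.

Since $u_n\le2vt_n$, the terms with $n\le n^*/3$ have $y_n<0$ and vanish. By \eqref{eq:chern}, the expected absolute values of the terms with $n>4n^*$ sum to $O(e^{v^2z^2/4-z^2/2})=o(1/z)$. So Lemma \ref{lm:green}(ii) gives $zE^*\Xi\to(2\pi)^{-1/2}\int f$. We claim that also
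\begin{equation}\label{eq:first}
zE^*[\Xi;G']\to(2\pi)^{-1/2}\textstyle\int f .
\end{equation}

The event $\{N\le n^*/4\}$ is determined by the first $n_1:=\lfloor n^*/4\rfloor$ observations. For $n^*/3<n\le4n^*$ we have $(n-n_1)/n^*\in[1/12,4]$. The Markov property at $n_1$, Lemma \ref{lm:green}(i) and Lemma \ref{lm:low} give
$$zE^*[|\Xi|;\ N\le n^*/4]\le C_{f,\kappa}P^*(N\le n^*/4)+o(1)\to0 .$$

To treat $G^c$, suppose that $\max_{n\le2n^*}|\zeta_n|\le\epsilon z^2/20$. Then $|\zeta_n|/t_n\le\epsilon/5$ for $n^*/4<n\le2n^*$. Since $T_n/n=\nu+\zeta_n'/t_n$ and $W_n/n=v-\zeta_n''/t_n-|\zeta_n'|^2/t_n^2$, these $n$ satisfy $|T_n|\le\epsilon n$ and $|W_n/(n-1)-1|\le\epsilon/2$. This implies $G$. Doob's inequality and \eqref{eq:inc} therefore give $P^*(G^c)\le C\eta/z^2$.

Next, $|\Xi|\le C_{f,\kappa}\Theta$, where $\Theta:=\delta^2\#\{n:0\le y_n\le1\}$. By \eqref{eq:chern}, $C_1:=\delta^2\sum_{j\ge0}P^*(u_j\le1)$ is bounded. The strong Markov property at the first visit to $[0,1]$ gives $E^*\Theta\le C_1$, and expanding the square gives $E^*\Theta^2\le2C_1E^*\Theta\le2C_1^2$. By the Cauchy--Schwarz inequality, $zE^*[|\Xi|;G^c]=O(\sqrt\eta)$. This proves \eqref{eq:first}.

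For the second evaluation, note that on $G$, \eqref{eq:h} gives $y_n\le2\delta^2<\kappa$ for $n^*/4<n<\tau$. Thus only terms with $n\ge\tau$ contribute to $\Xi$ on $G'$. By the strong Markov property,
\begin{equation}\label{eq:second}
E^*[\Xi;G']=E^*[\Psi(\xi_\tau,y_\tau);G'],\qquad \Psi(x,y):=\delta^2\sum_{j\ge0}E^*[f(x+\xi_j)k(y+u_j)].
\end{equation}
The assumptions on $f$ imply $|f(x+s)-f(x)|\le C_f(|s|+s^2)/(1+x^2)$. By \eqref{eq:inc}, the $L^2(P^*)$ norm of $|\xi_j|+\xi_j^2$ is at most $C(\sqrt{t_j}+t_j)$. Consequently
$$(1+x^2)\,|\Psi(x,y)-f(x)A_1(y)|\le C_fA_2(y),$$
where
$$A_1(y):=\delta^2\sum_{j\ge0}E^*k(y+u_j),\qquad A_2(y):=\delta^2\sum_{j\ge0}(\sqrt{t_j}+t_j)\big(E^*[k(y+u_j)^2]\big)^{1/2}.$$
By \eqref{eq:chern}, $(E^*[k(y+u_j)^2])^{1/2}\le C_\kappa e^{|y|/8-t_j/16}$. So $A_1(y)+A_2(y)\le C_\kappa e^{|y|}$.

By \eqref{eq:inc}, $u_{\lfloor t/\delta^2\rfloor}\to t$ in probability for each $t>0$. Write the two sums as integrals in $t$. As $(\delta,y)\to(0,0)$, dominated convergence gives $A_1(y)\to\int k=1$ and $A_2(y)\to\int(\sqrt t+t)k(t)\,dt\le3\sqrt\kappa$. Hence there is $\gamma\in(0,1)$ such that, for small $\delta$ and all $x$,
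$$(1+x^2)\,|\Psi(x,y)-f(x)e^{-b^*y}|\le
\begin{cases}C_f\sqrt\kappa,&|y|\le\gamma,\\ C_{f,\kappa}\,e^{|y|},&|y|>\gamma,\end{cases}$$
with $C_f$ independent of $\kappa$. Combining this with \eqref{eq:first}, \eqref{eq:second} and Lemma \ref{lm:stop}, we get
$$\limsup\Big|zE^*\big[f(\xi_\tau)e^{-b^*y_\tau};G'\big]-(2\pi)^{-1/2}\textstyle\int f\Big|\le C_f\sqrt\kappa .$$
Letting $\kappa\to0$ proves \eqref{eq:goal}, and with it the theorem. \qed

\subsection{The Initial Sample Size}\label{sec:early}

The procedure stops early and errs when the first outputs of each system are nearly constant and in the wrong order. The relevant quantity is
$$p:=\max_{x_1<x_2}P(X_1=x_1)P(X_2^0=x_2),\qquad J:=\log(1/p).$$
Since the two means are equal, $p<1$ and $J\in(0,\infty]$. If either distribution has no atoms, then $J=\infty$.

\begin{theorem}\label{th:early}
Under Assumption \ref{ass}, along every admissible sequence and for every $J'\in(0,J)$, eventually
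\begin{equation}\label{eq:early}
\max\big\{p^m,\ (c\delta/z)^{2m}\big\}\le PIS_0\le e^{-J'm}+o\big(\bar\Phi(rz)\big).
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] if $\limsup z^2/(2m)<J$, then $PIS\sim\bar\Phi(r(\delta)z)$;
\item[(ii)] if $\liminf z^2/(2m)>J$, then $\limsup\,\log PIS/\log\bar\Phi(z)<1$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:early}]
Let $H:=\{y\in\mathbb R^2:\one\cdot y>0\}$. Then $p$ is the largest mass that the law of $Y$ puts on a point of $H$.

We start with the lower bounds. If $p>0$ and the first $m$ observations all equal such a point, then $W_m=0$ and $N=m$, and the selection is incorrect for small $\delta$. This gives the bound $p^m$. Since $D$ is centered and nondegenerate, some compact subset of $H$ has positive probability. Split it into $O(z^2/\delta^2)$ pieces of diameter less than $\delta/z$. One piece has probability at least $(c\delta/z)^2$. If the first $m$ observations fall in it, then
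$$W_m\le\sum_{j\le m}|Y(j)-Y(1)|^2<m(m-1)/n^*,$$
so again $N=m$ and the selection is incorrect.

For the upper bound, fix $A>0$ and $p'\in(p,e^{-J'})$. We claim that, for all large $n$ and all small $\delta$,
\begin{equation}\label{eq:ball}
P\big(W_n\le An\delta^2,\ \one\cdot T_n>n\delta\big)\le(p')^n .
\end{equation}
Let $q:=1/(2+4A)$, $D_j:=\one\cdot Y(j)$ and $\bar D:=\one\cdot T_n/n$. On the event in \eqref{eq:ball},
$$\sum_{j\le n}D_j^2\le n\bar D^2+2W_n\le(1+2A)n\bar D^2 .$$
Applying the Cauchy--Schwarz inequality to $n\bar D\le\sum_{j:D_j>0}D_j$ shows that at least $2qn$ observations lie in $H$. For $\gamma\in(0,q)$, all but at most $\gamma n$ observations lie within $\delta\sqrt{A/\gamma}$ of $T_n/n$. So for some $i\le n$, the closed disc $B$ of radius $2\delta\sqrt{A/\gamma}$ about $Y(i)$ contains at least $(1-\gamma)n$ observations, and $B\cap H$ contains at least $qn$.

Choose $\theta>0$ with $p+\theta<p'$ and $2\theta^q<p'$. Every sufficiently small disc $B$ has a point $y_B$ with $P(Y\in B\setminus\{y_B\})\le\theta$. To see this, remove the finitely many atoms of mass at least $\theta$; a small disc contains at most one of them. If discs with radii tending to zero had remaining mass above $\theta$, their centers would be bounded, and a limit point would be a remaining atom of mass at least $\theta$, which is impossible.

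If $y_B\in H$, then $P(Y\in B)\le p+\theta$. Otherwise $P(Y\in B\cap H)\le\theta$. Conditioning on $Y(i)$ and summing over $i$, we bound the probability in \eqref{eq:ball} by
$$n\binom n{\lfloor\gamma n\rfloor}(p+\theta)^{(1-\gamma)n-1}+n2^n\theta^{qn-1}.$$
For a small enough fixed $\gamma$, this is at most $(p')^n$ for large $n$. The claim follows.

Now take $A=2/c$, with $c$ as in Lemma \ref{lm:low}. An incorrect selection at $N=n\le Az^2$ implies the event in \eqref{eq:ball}. Therefore
$$PIS_0\le\sum_{n\ge m}(p')^n+Ce^{-c\max(m,Az^2)}\le e^{-J'm}+Ce^{-cm/2}e^{-z^2}.$$
Since $r\to1$, we have $e^{-z^2}=O(\bar\Phi(rz))$, and \eqref{eq:early} follows.

For (i), choose $J'$ with $\limsup z^2/(2m)<J'<J$. Then
$$e^{-J'm}/\bar\Phi(rz)\le C(1+z)e^{r^2z^2/2-J'm}\to0,$$
and Theorem \ref{th:main} applies. In (ii) we have $z\to\infty$, so the assertion follows from $PIS\ge e^{-Jm}$ and $\log\bar\Phi(z)\sim-z^2/2$.
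\end{proof}

\section{Comparison of the Three Asymptotic Regimes}

We return to general $\sigma$. The first corollary concerns exactly the procedure of \cite[Theorem 5]{DZ}, and determines its behavior for every $\beta\in(0,1/2)$.

\begin{corollary}\label{cor:DZ}
Under Assumption \ref{ass}, let $z^2=2\log(1/\alpha)$ and $m=\lceil1/\delta\rceil$, and let $\delta\to0$ subject to \eqref{eq:DZ}. Then
$$\frac{\log PIS}{\log\alpha}\to
\begin{cases}1,&1/3<\beta<1/2,\\ \min\{1,J/L\},&\beta=1/3,\\ 0,&0<\beta<1/3.\end{cases}$$
If $1/3<\beta<1/2$, or if $\beta=1/3$ and $L<J$, then
$$PIS\sim\frac{\alpha^{r(\delta)^2}}{\sqrt{4\pi\log(1/\alpha)}} .$$
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:DZ}]
The sequence is admissible, $z\to\infty$, and
$$\bar\Phi(rz)\sim\alpha^{r^2}/\sqrt{4\pi\log(1/\alpha)}=\alpha^{1+o(1)}.$$
The ratio $z^2/(2m)$ tends to $0$ for $\beta>1/3$ and to $L$ for $\beta=1/3$. These cases follow from Theorems \ref{th:main} and \ref{th:early}. For $\beta<1/3$, the second lower bound in \eqref{eq:early} gives $-\log PIS=O(\delta^{-1}\log(1/\delta))=o(\log(1/\alpha))$.
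\end{proof}

The failure for $\beta<1/3$ comes only from early stopping. It disappears when the initial sample size grows with $\log(1/\alpha)$, and a single procedure then serves in all three regimes.

\begin{corollary}\label{cor:all}
Under Assumption \ref{ass}, fix $\alpha_0<1/2$. For $0<\alpha\le\alpha_0$, take $z=z_\alpha:=\bar\Phi^{-1}(\alpha)$ and $m=\lceil z_\alpha^2\log(1/\delta)\rceil$. Then \eqref{eq:headline} holds. Moreover:
\begin{itemize}
\item[(i)] $\log PIS/\log\alpha\to1$ as $\delta\to0$, uniformly in $\alpha$;
\item[(ii)] for every sufficiently small fixed $\delta$, $\lim_{\alpha\to0}\log PIS/\log\alpha=r(\delta)^2$;
\item[(iii)] along any sequence with $\delta\to0$, $PIS/\alpha\to1$ if and only if $(r(\delta)^2-1)\log(1/\alpha)\to0$.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Every sequence with $\delta\to0$ and $\alpha\le\alpha_0$ is eventually admissible and has $z^2/m\to0$. So \eqref{eq:headline} follows from Theorem \ref{th:early}(i). For small fixed $\delta$, the ratio in \eqref{eq:headline} lies in $[1/2,2]$ for all $\alpha$, which gives (ii).

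The function $xe^{x^2/2}\bar\Phi(x)$ is continuous and positive on $(0,\infty)$, with a positive finite limit at infinity. As $r\to1$, \eqref{eq:headline} therefore implies that, uniformly in $\alpha$,
\begin{equation}\label{eq:ratio}
PIS/\alpha=(1+o(1))\exp\big(-(r^2-1)z_\alpha^2/2\big).
\end{equation}
Since $z_\alpha^2/\log(1/\alpha)$ is bounded away from $0$ and $\infty$ on $(0,\alpha_0]$, parts (i) and (iii) follow.
\end{proof}

\begin{remark}
This initial sample size has no first-order cost. Indeed, $N/n^*\to1$ in probability along every admissible sequence, by Lemma \ref{lm:low} and the strong law of large numbers.
\end{remark}

\subsection{Pre-Limit Performance}\label{sec:pre}

Formulas \eqref{eq:r} and \eqref{eq:ratio} show how small $\alpha$ can be, for a given small $\delta$, before the PIS of the procedure in Corollary \ref{cor:all} departs from its nominal value.

a) Suppose that the third moments are finite. Then $\eta=O(\delta)$. Since $|\chi(x)|\le C|x|^3$ and $\chi(x)\sim x^3/3$ as $x\to0$, dominated convergence in \eqref{eq:r} gives
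$$r(\delta)^2=1+\frac{2E[D^3]}{3\sigma^4}\,\delta+o(\delta).$$
Hence, if $\delta\to0$ and $\delta\log(1/\alpha)\to L\in[0,\infty)$,
$$\frac{PIS}{\alpha}\to\exp\left(-\frac{2L\,E[D^3]}{3\sigma^4}\right).$$
For known variances and light tails, the corresponding factor in the exponent is $1-E[D^3]\delta/(3\sigma^4)+O(\delta^2)$ \cite[Lemma 2]{DZ}. Estimating the variances thus doubles the effect of skewness and reverses its sign.

b) If $E|Y|^{2+s}<\infty$ for some $s\in(0,1)$, then $\eta=o(\delta^s)$. So $PIS\sim\alpha$ whenever $\log(1/\alpha)=O(\delta^{-s})$.

c) Let $X_1$ be constant and let $X_2^0$ be Pareto with index $2+s$, where $s\in(0,1)$. We have $\chi>0$ on $(0,\infty)$ and $\int_0^\infty\chi(x)x^{-3-s}dx<\infty$. A change of variables in \eqref{eq:r} gives $r^2-1\sim c\delta^s$ with $c>0$. Hence $PIS\sim\alpha$ if and only if $\log(1/\alpha)=o(\delta^{-s})$. In particular, the exponent in b) cannot be increased.

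In example c), the procedure that knows the variances and takes $n=\lceil n^*\rceil$ samples is not valid under \eqref{eq:DZ} for any $\beta\in(0,1/2)$, even in the logarithmic sense. Its PIS is at least $P(D>n\delta)P(\one\cdot T_{n-1}\ge0)$. This is bounded below by a power of $\delta$, whereas $\alpha$ is smaller than every power of $\delta$. The sequential procedure avoids this error because a large observation inflates the sample variance and prolongs the run.

All of these statements are asymptotic for a fixed pair of sample distributions, and how small $\delta$ must be depends on that pair. For fixed $\delta$, we determine the PIS only up to a bounded factor, which tends to $1$ as $\delta\to0$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lm:mom}]
If $g:\mathbb R^2\to\mathbb R$ has bounded second and third derivatives, its second-order Taylor remainder at $0$ is $O(\min(|x|^2,|x|^3))$. Since $EY=0$,
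$$Eg(\delta Y)=g(0)+\tfrac12\delta^2\,\mathrm{tr}\big(\Sigma\nabla^2g(0)\big)+O(\delta^2\eta).$$
Apply this to $e^{a\cdot x-b|x|^2}$ multiplied by $1$, by $x_i$ and by $x_ix_j$. The derivatives of these functions are bounded uniformly for $(a,b)$ in a compact set. As $\delta=O(\eta)$, we obtain the first three estimates, and those for $v$ and $K$ follow from their definitions. The last estimate holds because $|x|^je^{a\cdot x-b|x|^2}\le C\min(|x|^2,|x|^3)$ for $j=3,4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:saddle}]
In this proof $\nu$, $v$ and $K$ are functions of $(a,b)$. The solutions of \eqref{eq:saddle} are the zeros of the continuous map
$$\mathcal G_\delta(a,b):=\big(\one\cdot\nu/\delta-1,\ \ a_1-a_2-2\delta b(\nu_1-\nu_2),\ \ b-K/(\delta^2v)\big).$$
By Lemma \ref{lm:mom}, $\mathcal G_\delta=\mathcal G_0+O(\eta)$ on $\mathcal K$, where
$$\mathcal G_0(a,b):=\big(\sigma_1^2a_1+\sigma_2^2a_2-1,\ \ a_1-a_2,\ \ b-\tfrac12a^\top\Sigma a\big).$$
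The map $\mathcal G_0$ is a diffeomorphism of $\mathbb R^3$ and vanishes at $(\one,\frac12)$, an interior point of $\mathcal K$. For small $\delta$, the map $x\mapsto x-\mathcal G_\delta(\mathcal G_0^{-1}(x))$ sends a fixed small closed ball about $0$ into itself. Brouwer's theorem gives a fixed point, and hence a zero of $\mathcal G_\delta$. Any zero in $\mathcal K$ has $\mathcal G_0=O(\eta)$, and so equals $(\one,\frac12)+O(\eta)$.

Fix such a zero. The gradient of $\Lambda$ is $(\nu/\delta,-E_{a,b}|Y|^2)$. By Lemma \ref{lm:mom}, it varies by $O(\eta)$ along the segment from $(a,b)$ to $(\one,\frac12)$. So $\Lambda_0:=\Lambda(\one,\frac12)$ satisfies
$$\Lambda_0=\Lambda(a,b)+(\one-a)\cdot\nu/\delta-(\tfrac12-b)E_{a,b}|Y|^2+O(\eta^2).$$
Insert this into the definition of $K$, and use $\one\cdot\nu=\delta$ and $E_{a,b}|Y|^2=v+O(\eta^2)$. We get $K/\delta^2=1-v/2-\Lambda_0+O(\eta^2)$. Both $v-1$ and $\Lambda_0$ are $O(\eta)$, so
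$$2bv^2=2vK/\delta^2=1-(v-1)^2-2v\Lambda_0+O(\eta^2)=1-2\Lambda_0+O(\eta^2).$$
Finally, independence gives $\delta^2\Lambda_0=\sum_i\log(1-E\chi(\delta Y_i))$, and $E\chi(\delta Y_i)=O(\delta^2\eta)$. This proves \eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:low}]
If $N=n\le n^*/4$, then $W_n/(n-1)<1/4$. Now $W_n/(n-1)$ is the $U$-statistic with kernel $|y-y'|^2/2$, whose mean under $P$ is $1$. Truncate the kernel at a level $R$ such that its mean under $P$ is at least $3/4$. The one-observation density $dP^*/dP$ is bounded and tends to $1$ pointwise, so the truncated mean under $P^*$ is at least $1/2$ for small $\delta$.

By Hoeffding's inequality \cite{Hoe}, a $U$-statistic of order two with kernel in $[0,R]$ falls $t$ below its mean with probability at most $\exp(-2\lfloor n/2\rfloor t^2/R^2)$. Take $t=1/4$ and sum over $n\ge j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:loc}]
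Fix $\gamma\in(0,\epsilon^2/4]$, to be specified below. Choose $R$ such that $\tilde Y:=Y1_{\{|Y|\le R\}}$ satisfies $|E\tilde Y|<\sqrt\gamma/8$, $E|\tilde Y|^2>1/2$ and $P(|Y|>R)<\gamma/8$. By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$,
$$\Big|\sum_{j\le n}\tilde Y(j)\Big|\le\sqrt\gamma\,n/4,\qquad V_n\ge n/4,\qquad \#\{j\le n:|Y(j)|>R\}\le\gamma n/4 .$$
The Cauchy--Schwarz inequality then gives $|T_n|\le\sqrt\gamma\,n/4+\sqrt{\gamma nV_n}/2\le\sqrt{\gamma nV_n}$. Let $\Omega$ be the event that $|T_n|^2\le\gamma nV_n$ for all $n>n^*/4$. Then $P(\Omega^c)\le Ce^{-cn^*}\le Ce^{-z^2}$ for small $\delta$.

Write $s:=\tau/n^*$. On $\Omega$ we have $(1-\gamma)V_\tau\le W_\tau<s^2n^*$. Therefore
$$\delta^2V_\tau\le(1+2\gamma)s^2z^2,\qquad |T_\tau|^2/\tau^2\le2\gamma s .$$
The second inequality shows that $|s-1|>\epsilon$ on $\Omega\cap G^c$.

For $\rho,b>0$, put
$$\psi:=\log Ee^{\rho\delta D-b\rho^2\delta^2|Y|^2},\qquad M_n:=\rho\delta\,\one\cdot T_n-b\rho^2\delta^2V_n-n\psi .$$
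Since $e^{M_n}$ is a martingale with mean one, $P(\sup_nM_n\ge x)\le e^{-x}$. On $\Omega\cap\{\one\cdot T_\tau>\tau\delta\}$,
\begin{equation}\label{eq:M}
M_\tau/z^2\ge\rho s-(1+2\gamma)b\rho^2s^2-s\psi/\delta^2 .
\end{equation}
We use a separate deterministic pair $(\rho,b)$ for each range of $s$.

First let $2^j\le s\le2^{j+1}$. The exponent in the definition of $\psi$ is at most $\min(\rho\delta D,1/(2b))$. For $B\ge0$ and all real $x$, we have $e^{\min(x,B)}\le1+x+x^2e^B/2$. Hence $\psi\le\rho^2\delta^2e^{1/(2b)}/2$. With $b=1/j$ and $\rho=j2^{-j}/16$, the right-hand side of \eqref{eq:M} is at least
$$j/16-j/32-(j/16)^2(\sqrt e/2)^j .$$
This is at least $j/64$ for $j\ge j_0$, where $j_0\ge64$ is an absolute constant. So the range $s\ge s_0:=2^{j_0}$ contributes at most $\sum_{j\ge j_0}e^{-jz^2/64}\le Ce^{-z^2}$.

For $s\le s_0$ take $\rho=1$. For fixed $b$, Lemma \ref{lm:mom} gives $\psi/\delta^2=1/2-b+O(\eta)$, so the right-hand side of \eqref{eq:M} equals
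$$s/2+bs(1-s)-2\gamma bs^2+O(\eta).$$
Take $b=4$ for $1/4<s<1-\epsilon$, and $b=1/(4s_0)$ for $1+\epsilon<s\le s_0$. In both cases $s/2+bs(1-s)\ge1/2+\epsilon/4$ and $2\gamma bs^2\le8\gamma s_0$. Choose $\gamma$ with $8\gamma s_0\le\epsilon/16$. For small $\delta$, each of these two ranges then contributes at most $e^{-(1/2+\epsilon/8)z^2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ans} F. J. Anscombe. Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.}, 48:600--607, 1952.

\bibitem{BGY} J. Blanchet, P. Glynn, and W. Yang. Extending subsampling to sequential stopping. arXiv:2609.00717, 2026.

\bibitem{CL} H. P. Chan and T. L. Lai. Saddlepoint approximations and nonlinear boundary crossing probabilities of Markov random walks. \emph{Ann. Appl. Probab.}, 13:395--429, 2003.

\bibitem{Chi} Z. Chi. Uniform convergence of exact large deviations for renewal reward processes. \emph{Ann. Appl. Probab.}, 17:1019--1048, 2007.

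\bibitem{CK} B. M. Cho and N. Kallus. Exploration in the limit. arXiv:2601.00084, 2026.

\bibitem{CR} Y. S. Chow and H. Robbins. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.}, 36:457--462, 1965.

\bibitem{Cse} A. Csenki. On the convergence rate of fixed-width sequential confidence intervals. \emph{Scand. Actuar. J.}, pages 107--111, 1980.

\bibitem{DZ} J. Dong and Y. Zhu. Three asymptotic regimes for ranking and selection with general sample distributions. arXiv:1705.05999, 2017.

\bibitem{GW} P. W. Glynn and W. Whitt. The asymptotic validity of sequential stopping rules for stochastic simulations. \emph{Ann. Appl. Probab.}, 2:180--198, 1992.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{JSW} B.-Y. Jing, Q.-M. Shao, and Q. Wang. Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.}, 31:2167--2215, 2003.

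\bibitem{JSZ} B.-Y. Jing, Q.-M. Shao, and W. Zhou. Saddlepoint approximation for Student's $t$-statistic with no moment conditions. \emph{Ann. Statist.}, 32:2679--2711, 2004.

\bibitem{LW} Z. Li and Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.

\bibitem{LSSX} S.-H. Liu, Q.-M. Shao, H. Shi, and J.-Y. Xu. Sharp Cram\'er-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975, 2026.

\bibitem{RSS} H. Robbins, M. Sobel, and N. Starr. A sequential procedure for selecting the largest of $k$ means. \emph{Ann. Math. Statist.}, 39:88--92, 1968.

\bibitem{SW} R. J. Serfling and D. D. Wackerly. Asymptotic theory of sequential fixed-width confidence interval procedures. \emph{J. Amer. Statist. Assoc.}, 71:949--955, 1976.

\bibitem{Shao97} Q.-M. Shao. Self-normalized large deviations. \emph{Ann. Probab.}, 25:285--328, 1997.

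\bibitem{Shao99} Q.-M. Shao. A Cram\'er type large deviation result for Student's $t$-statistic. \emph{J. Theoret. Probab.}, 12:385--398, 1999.

\bibitem{Sie} D. Siegmund. \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.

\bibitem{Sto} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.}, 36:546--551, 1965.

\bibitem{Woo} M. Woodroofe. Second order approximations for sequential point and interval estimation. \emph{Ann. Statist.}, 5:984--995, 1977.

\bibitem{WZ} D. Wu and E. Zhou. Analyzing and provably improving fixed budget ranking and selection algorithms. Preprint, 2018.

\end{thebibliography}

\end{document}
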